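# STEEPEST-DESCENT METHODS FOR VARIATIONAL INEQUALITIES WITHOUT REFLEXIVITY: SMOOTH ORLICZ SPACES AND A RENORMING OF $L^1$

Claude

*Autonomous unpublished manuscript*

□ *We study the Mann-type steepest-descent method of Ceng, Ansari, and Yao in Banach spaces that need not be reflexive. The constraint set is the fixed point set of a nonexpansive mapping, and the operator $F$ of the variational inequality is such that $I-F$ is a contraction of the domain. First, for a space with a uniformly Gâteaux differentiable norm, we show that the method converges strongly on all bounded closed convex domains if and only if the space has the fixed point property. Second, we give a condition on the duality mapping that implies this property. Third, we verify the condition for the Luxemburg norm of every differentiable Musielak–Orlicz function that vanishes only at zero and satisfies $\Delta_2$, and for every uniformly monotone, uniformly Gâteaux differentiable rearrangement invariant norm on $[0,1]$. In these spaces the method converges strongly whenever a fixed point exists. They include $L\log L$ and a renorming of $L^1$ over any $\sigma$-finite measure. In particular, $L^1[0,1]$ has an equivalent norm with the fixed point property.*

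**Keywords** Fixed point property; Mann-type steepest-descent method; Nonexpansive maps; Nonreflexive spaces; Orlicz spaces; Resolvent operators; Variational inequalities.

**AMS Subject Classification** 47J20; 47H10; 47H06; 46B03; 46E30.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, let $T$ be a nonexpansive mapping with fixed point set $C$, and let $F$ be strongly accretive. We consider the problem of finding $u^*\in C$ such that

$$\langle F(u^*),J(u^*-v)\rangle\le 0,\quad\forall v\in C. \tag*{VI$^*(F,C)$}$$

In a Hilbert space this is the usual variational inequality, which Yamada [28] solved by the hybrid steepest-descent method. Ceng, Ansari, and Yao [5] carried this method over to Banach spaces. Their analysis rests on the strong convergence, as $t\to0^+$, of the path

$$x_t=tx_t+(1-t)Tx_t-t\mu_tF(x_t),\qquad \mu_t\in(0,1]. \tag{1.1}$$

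They proved it in three settings: reflexive spaces with a weakly sequentially continuous duality mapping, reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, and uniformly smooth spaces.

For $F=I-u$, (1.1) is the approximating curve of Browder [4]. Its convergence was established in successive generalizations by Reich [21], Takahashi and Ueda [24], Morales and Jung [18], and Xu [27]. In particular, it holds in every reflexive space that has a uniformly Gâteaux differentiable norm and the *fixed point property* (FPP). The latter means that every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point. According to the recent preprint [20], all reflexive spaces have the FPP.

All these theorems obtain the limit from weak compactness. They therefore say nothing about $L\log L$, about variable Lebesgue spaces whose exponent approaches $1$, or about smooth versions of the $L^1$ norm. It is natural to ask whether the steepest-descent method needs reflexivity at all.

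There is a serious obstacle: convergence on all bounded domains implies the FPP, and few nonreflexive spaces are known to have it. The space $L^1[0,1]$ fails it even on a weakly compact set [3], and all its nonreflexive subspaces fail it [9]. Lin [17] gave the first nonreflexive example by renorming $\ell^1$. Hernández-Linares and Japón extended his construction to certain subspaces of $L^1$ [13], and to all of $L^1$ for affine mappings [14]. Domínguez Benavides and Japón [8] obtained the FPP for some nonreflexive Nakano sequence spaces and some nonreflexive subspaces of variable Lebesgue spaces. A renorming of $c_0$ with the FPP appears in [29]. We know of no earlier answer to the question of whether $L^1[0,1]$ itself has such a renorming.

In this paper, we prove strong convergence, together with the FPP, in the following spaces and in all their closed subspaces:

- Musielak–Orlicz spaces with the Luxemburg norm, when the generating function is differentiable, vanishes only at zero, and satisfies $\Delta_2$;
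- uniformly monotone rearrangement invariant spaces on $[0,1]$ with a uniformly Gâteaux differentiable norm.

No reflexivity, strict convexity, or weak compactness of the domain is assumed. The first class contains renormings of $L^1[0,1]$ arbitrarily close to the usual norm, so the question above has a positive answer.

The idea is as follows. Points $z_n$ of Browder's curve with anchor $0$ satisfy $\limsup_m\langle z_n,J(z_n-z_m)\rangle\le0$. A bounded sequence of functions can fail to converge through oscillation or through concentration. We show that, in the spaces above, each of these makes a strictly positive contribution to this expression. For oscillation this follows from the symmetry of iterated limits, a device taken from the theory of stable Banach spaces (Aldous [2], Krivine and Maurey [16], Garling [12]).

Section 2 collects the tools. Section 3 shows that the FPP can replace reflexivity in the convergence analysis. Section 4 treats resolvents of accretive operators and gives a criterion for the FPP. Sections 5 and 6 apply it to the two classes of spaces.

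## 2. PRELIMINARIES

If $X$ is smooth, then $J$ is single-valued and norm-to-weak* continuous, and

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

We use two conditions on a smooth space $X$. Both pass to closed subspaces.

**(U)** There are $M\ge1$ and a function $\kappa:X\to[1,M]$ such that, for each $v\in X$, the function $x\mapsto\kappa(x)\langle v,Jx\rangle$ is uniformly continuous on bounded sets.

**(D)** Every bounded sequence with $\inf_{n\ne m}\|x_n-x_m\|>0$ satisfies

$$\limsup_{n\to\infty}\,\limsup_{m\to\infty}\,\langle x_n,J(x_n-x_m)\rangle>0.$$

A uniformly Gâteaux differentiable norm satisfies (U) with $\kappa\equiv1$. Whenever we assume (U) or (D), smoothness is included. We denote by $\mathcal U$ a free ultrafilter on $\mathbb N$.

A triple $(K,T,F)$ is *admissible* if $K\subset X$ is nonempty, closed, and convex, $T:K\to K$ is nonexpansive, and $f=I-F$ is a contraction of $K$ into $K$. We denote its constant by $\theta<1$, and put $\gamma=1-\theta$ and $C=\mathrm{Fix}(T)$.

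In [5], $K=X$ and $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. This is admissible with $\theta=\sqrt{(1-\delta)/\lambda}$, by [5, Proposition 2.1].

For $\tau\in(0,1]$, the mapping $I-\tau F=(1-\tau)I+\tau f$ sends $K$ into $K$ and has Lipschitz constant $1-\gamma\tau$. Since $F$ is $\gamma$-strongly accretive, $\mathrm{VI}^*(F,C)$ has at most one solution.

For $u\in K$ and $r>0$, let $R_ru$ be the unique $z\in K$ with

$$z+r(z-Tz)=u.$$

It exists by the contraction principle. The mapping $R_r$ is nonexpansive and fixes each point of $C$. Equation (1.1) is equivalent to

$$x_t=R_rf(x_t),\qquad r=\frac{1-t}{t\mu_t}, \tag{2.2}$$

so it has a unique solution in $K$.

A possibly multivalued operator $A$ in a smooth space is *accretive* if $\langle a-b,J(x-y)\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. An example is $A=I-T$. If $u\in z_r+rAz_r$, $u\in z_s+sAz_s$, and $0\in Ap$, then accretivity gives

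$$\langle z_r-u,J(z_r-z_s)\rangle\le\frac rs\langle z_s-u,J(z_r-z_s)\rangle, \tag{2.3}$$

$$\langle z_r-u,J(z_r-p)\rangle\le0. \tag{2.4}$$

**Lemma 2.1.** *Let $X$ be smooth and $A$ accretive. A family $\{z_r\}$ with $u\in z_r+rAz_r$ has at most one strong cluster point as $r\to\infty$.*

*Proof.* Let $q$ and $q'$ be cluster points. In (2.3), let first $s\to\infty$ with $z_s\to q'$, and then $r\to\infty$ with $z_r\to q$. We get $\langle q-u,J(q-q')\rangle\le0$. Exchanging $q$ and $q'$ and adding gives $\|q-q'\|^2\le0$. □

**Lemma 2.2.** *Assume* (U). *Let $\{x_n\}$ be bounded, $z_k\to z$, $v_k\to v$, and $\varepsilon\ge0$. If $\lim_{n,\mathcal U}\langle v_k,J(x_n-z_k)\rangle\le\varepsilon$ for every $k$, then $\lim_{n,\mathcal U}\langle v,J(x_n-z)\rangle\le M\varepsilon$.*

*Proof.* Put $G=\kappa J$. Then $\lim_{n,\mathcal U}\langle v_k,G(x_n-z_k)\rangle\le M\varepsilon$. As $k\to\infty$, we have $\langle v_k,G(x_n-z_k)\rangle\to\langle v,G(x_n-z)\rangle$ uniformly in $n$. The conclusion follows because $\kappa\ge1$. □

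We also need three known results.

**Lemma 2.3** [26]. *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n+\varepsilon_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\beta_n\le0$, $\varepsilon_n\ge0$, and $\sum\varepsilon_n<\infty$. Then $s_n\to0$.*

**Lemma 2.4** (Subsequence Splitting; see [1, Section 5.2]). *Let $(\Omega,\Sigma,P)$ be a probability space. Every bounded sequence in $L^1(P)$ has a subsequence $\{f_n\}$ for which there are pairwise disjoint sets $A_n\in\Sigma$ such that $\{f_n1_{\Omega\setminus A_n}\}$ is uniformly integrable.*

**Lemma 2.5** (Young Measures; see [25]). *Every sequence of measurable functions $\Omega\to\mathbb R^N$ that is bounded in probability has a subsequence $\{y_n\}$ with the following property. There is a measurable family $(\nu_\omega)$ of probability measures on $\mathbb R^N$ such that*

$$\int\psi(\omega,y_n(\omega))\,dP\to\iint\psi(\omega,\xi)\,\nu_\omega(d\xi)\,dP<\infty$$

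*whenever $\psi\ge0$ is measurable in $\omega$ and continuous in $\xi$, and $\{\psi(\cdot,y_n)\}$ is uniformly integrable.*

## 3. MANN-TYPE AND HYBRID STEEPEST-DESCENT METHODS

Let $(K,T,F)$ be admissible. The first algorithm below is Algorithm 3.1 of [5]. The second contains Yamada's method and Algorithms 4.2, 5.1, and 5.2 of [5].

**Algorithm 3.1.** Let $\lambda_n,\mu_n\in(0,1]$ and $x_0\in K$. Define

$$\begin{cases}y_n=\lambda_nx_n+(1-\lambda_n)Tx_n,\\ x_{n+1}=y_n-\lambda_n\mu_nF(x_n).\end{cases} \tag{3.1}$$

**Algorithm 3.2.** Let $\tau_n\in(0,1]$ and $x_0\in K$, and let $T_n:K\to K$ be nonexpansive mappings that fix each point of $C$. Define

$$x_{n+1}=T_nx_n-\tau_nF(T_nx_n). \tag{3.2}$$

We begin with the path. The classical proofs [18, 21, 24] minimize an asymptotic distance, which requires weak compactness. We use Ekeland's principle on $C$ instead.

**Proposition 3.3.** *Let $X$ satisfy* (U) *and have the FPP, and let $(K,T,F)$ be admissible with $C\ne\emptyset$. Then $\mathrm{VI}^*(F,C)$ has a unique solution $u^*$. Moreover, $R_rf(u^*)\to u^*$ as $r\to\infty$, and the path* (1.1) *converges strongly to $u^*$ as $t\to0^+$.*

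*Proof.* Fix $u\in K$. First, we claim that $R_ru$ converges as $r\to\infty$. By Lemma 2.1, it suffices to show that $z_n=R_{r_n}u$ has a convergent subsequence whenever $r_n\to\infty$.

The sequence $\{z_n\}$ is bounded because $C\neq\emptyset$, and $z_n-Tz_n=(u-z_n)/r_n\to0$. Hence the continuous convex function

$$g(y)=\lim_{n,\mathcal U}\|z_n-y\|$$

satisfies $g(Ty)\le g(y)$ on $K$.

Fix $p_0\in C$ and let $\varepsilon>0$. Ekeland's principle [11] on the complete metric space $C$ gives $y=y_\varepsilon\in C$ with $g(y)\le g(p_0)$ and

$$g(y)\le g(p)+\varepsilon\|p-y\|,\quad\forall p\in C. \tag{3.3}$$

This inequality extends to every $p\in K$. Indeed, the set

$$\{z\in K: g(z)\le g(p),\ \|z-y\|\le\|p-y\|\}$$

is nonempty, bounded, closed, convex, and $T$-invariant. It therefore contains a point of $C$, and we apply (3.3) to that point.

Put $v=u-y$. Since $g(y)\le g(p_0)$, there is a constant $L$, independent of $\varepsilon$, that bounds $\|v\|$ and the values of $g$ on the segment $[y,u]$. For $s\in(0,1]$, (2.1) and the extended form of (3.3) give

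$$2s\lim_{n,\mathcal U}\langle v,J(z_n-y-sv)\rangle\le g(y)^2-g(y+sv)^2\le2s\varepsilon L^2.$$

Letting $s\to0$ and using Lemma 2.2, we obtain $\lim_{n,\mathcal U}\langle v,J(z_n-y)\rangle\le ML^2\varepsilon$. On the other hand, (2.4) says that $\|z_n-y\|^2\le\langle v,J(z_n-y)\rangle$. Thus

$$g(y_\varepsilon)^2\le ML^2\varepsilon.$$

Because $\|y_\varepsilon-y_{\varepsilon'}\|\le g(y_\varepsilon)+g(y_{\varepsilon'})$, the points $y_\varepsilon$ converge as $\varepsilon\to0$ to some $q\in C$ with $g(q)=0$. A subsequence of $\{z_n\}$ converges to $q$, which proves the claim.

Now $Qu=\lim_rR_ru$ defines a nonexpansive mapping $Q:K\to C$. By (2.4),

$$\langle Qu-u,J(Qu-p)\rangle\le0,\quad\forall p\in C.$$

So the fixed point $u^*$ of the contraction $Qf$ solves $\mathrm{VI}^*(F,C)$, and $R_rf(u^*)\to u^*$. Finally, we compare paths as in Suzuki [23]. By (2.2),

$$\|x_t-u^*\|\le\theta\|x_t-u^*\|+\|R_rf(u^*)-u^*\|,$$

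and $r\to\infty$ as $t\to0^+$. Hence $x_t\to u^*$. □

The passage from the path to the iterations follows the pattern of Shioji and Takahashi [22] and of [5].

**Proposition 3.4.** *Under the assumptions of Proposition 3.3, let $\{x_n\}\subset K$ and $\tau_n\in(0,1]$ satisfy*

$$\|x_{n+1}-u^*+\tau_nF(u^*)\|\le(1-\gamma\tau_n)\|x_n-u^*\|. \tag{3.4}$$

*Then $\{x_n\}$ is bounded. If also $\sum\tau_n=\infty$ and $\|x_n-Tx_n\|\to0$, then $x_n\to u^*$.*

*Proof.* By induction, $\|x_n-u^*\|\le\max\{\|x_0-u^*\|,\|F(u^*)\|/\gamma\}$.

Put $z_r=R_rf(u^*)$. The accretivity of $I-T$ gives

$$\langle f(u^*)-z_r,J(x_n-z_r)\rangle\le r\|x_n-Tx_n\|\,\|x_n-z_r\|.$$

For fixed $r$, the right-hand side tends to $0$. Since $z_r\to u^*$, Lemma 2.2, applied with $\varepsilon=0$ and an arbitrary $\mathcal U$, yields

$$\limsup_{n\to\infty}\langle F(u^*),J(u^*-x_n)\rangle\le0.$$

By (2.1) and (3.4),

$$\|x_{n+1}-u^*\|^2\le(1-\gamma\tau_n)\|x_n-u^*\|^2+2\tau_n\langle F(u^*),J(u^*-x_{n+1})\rangle.$$

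Lemma 2.3 completes the proof. □

**Theorem 3.5.** *Let $X$ satisfy* (U) *and have the FPP, and let $(K,T,F)$ be admissible with $C\ne\emptyset$. Suppose that*

(i) *$\lambda_n\to0$ and $\sum\lambda_n\mu_n=\infty$;*

(ii) *$\sum|\lambda_{n+1}-\lambda_n|<\infty$;*

(iii) *$\sum|\mu_{n+1}-\mu_n|<\infty$ or $\mu_n/\mu_{n+1}\to1$.*

*Then the sequence* (3.1) *converges strongly to the solution $u^*$ of $\mathrm{VI}^*(F,C)$.*

*Proof.* Put $\tau_n=\lambda_n\mu_n$ and $S_n=\lambda_n(I-\mu_nF)+(1-\lambda_n)T$, so that $x_{n+1}=S_nx_n$. The mapping $S_n:K\to K$ has Lipschitz constant $1-\gamma\tau_n$, and $S_nu^*=u^*-\tau_nF(u^*)$. Thus (3.4) holds and $\{x_n\}$ is bounded. Moreover,

$$S_nx-S_{n-1}x=(\lambda_n-\lambda_{n-1})\big(x-Tx-\mu_{n-1}F(x)\big)-\lambda_n(\mu_n-\mu_{n-1})F(x).$$

Hence, for some constant $L$,

$$\|x_{n+1}-x_n\|\le(1-\gamma\tau_n)\|x_n-x_{n-1}\|+L|\lambda_n-\lambda_{n-1}|+L\lambda_n|\mu_n-\mu_{n-1}|.$$

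By (iii), the last term is either summable or $o(\tau_n)$. So $x_{n+1}-x_n\to0$ by Lemma 2.3. Since $\|x_{n+1}-Tx_n\|=O(\lambda_n)$, we get $x_n-Tx_n\to0$, and Proposition 3.4 applies. □

**Theorem 3.6.** *Let $X$ satisfy* (U) *and have the FPP, and let $(K,T,F)$ be admissible with $C\ne\emptyset$. If $\sum\tau_n=\infty$ and the sequence* (3.2) *satisfies $\|x_n-Tx_n\|\to0$, then it converges strongly to $u^*$. Given $\sum\tau_n=\infty$, the second condition holds if $T_n=T$, $\tau_n\to0$, and $\tau_n/\tau_{n+1}\to1$.*

*Proof.* Inequality (3.4) holds because $T_nu^*=u^*$, so the first assertion follows from Proposition 3.4. In the special case,

$$\|x_{n+1}-x_n\|\le(1-\gamma\tau_n)\|x_n-x_{n-1}\|+L|\tau_n-\tau_{n-1}|$$

for some $L$, and $\|x_{n+1}-Tx_n\|=O(\tau_n)$. Apply Lemma 2.3. □

**Corollary 3.7.** *Let $X$ have a uniformly Gâteaux differentiable norm or, more generally, satisfy* (U). *The following are equivalent.*

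(a) *$X$ has the FPP.*

(b) *The path* (1.1) *converges strongly for every admissible triple with $K$ bounded.*

(c) *Under* (i)–(iii), *the sequence* (3.1) *converges strongly for every admissible triple with $K$ bounded.*

*Proof.* By Proposition 3.3 and Theorem 3.5, (a) implies (b) and (c). Conversely, take $F=I-u$ with $u\in K$. A limit of (1.1) or (3.1) is a fixed point of $T$. □

**Remark 3.8.** Theorem 3.5 has the parameter conditions of [5, Theorem 3.5], with $\lambda_n/\mu_n\to0$ weakened to $\lambda_n\to0$. In the proofs of Theorems 4.8 and 5.6 of [5], the estimates that give $\|x_n-Tx_n\|\to0$ use no geometry of the norm; in the second theorem, $T$ is a resolvent. By Theorem 3.6, both results hold in every space with (U) and the FPP.

**Remark 3.9.** Smoothness is necessary for the convergence of all paths, even when $K=X$. We adapt a device of Kohlberg and Neyman [15]. Suppose that a unit vector $e$ has two distinct norming functionals $j_0\pm j_1$. Then $j_0(e)=1$, $j_1(e)=0$, and $|j_0(x)|+|j_1(x)|\le\|x\|$. Put $\varphi(s)=\frac s2\sin\log|s|$, with $\varphi(0)=0$, and

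$$Tx=\big(j_0(x)+\varphi(j_1(x))\big)e.$$

Then $T$ is nonexpansive and $T0=0$. If $j_0(u)=0$ and $j_1(u)=1$, then $j_0(R_ru)=r\varphi(1/(1+r))$, which has no limit as $r\to\infty$.

**Remark 3.10.** Condition (U) does not imply the FPP. Give $c_0$ the norm whose dual norm is $(\|\cdot\|_1^2+\|\cdot\|_2^2)^{1/2}$. The dual norm is weak* uniformly rotund, so the norm is uniformly Gâteaux differentiable [7, Section II.6]. The mapping $x\mapsto(1,x_1,x_2,\dots)$ is nonexpansive on $\{x\in c_0:0\le x_i\le1\}$ and has no fixed point.

## 4. RESOLVENT OPERATORS AND THE FIXED POINT PROPERTY

Condition (D) supplies the compactness that reflexivity usually provides. The next result requires neither a convex domain nor the existence of a zero.

**Theorem 4.1.** *Let $X$ satisfy* (D), *let $A$ be an accretive operator in $X$, and let $u\in X$. Suppose that $u\in z_r+rAz_r$ for all $r$ in an unbounded subset of $(0,\infty)$, and that $\{z_r\}$ is bounded. Then $z_r$ converges strongly as $r\to\infty$ in that set.*

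*Proof.* By Lemma 2.1, it suffices to show that $\{z_{r_n}\}$ has a convergent subsequence whenever $r_n\to\infty$. Suppose not. After passing to a subsequence, $x_n=z_{r_n}-u$ satisfies $\inf_{n\ne m}\|x_n-x_m\|>0$. By (2.3),

$$\langle x_n,J(x_n-x_m)\rangle\le\frac{r_n}{r_m}\|x_m\|\,\|x_n-x_m\|.$$

For each $n$, the right-hand side tends to $0$ as $m\to\infty$. This contradicts (D). □

**Corollary 4.2.** *A space satisfying* (D) *has the FPP. If it also satisfies* (U), *then Proposition 3.3 and Theorems 3.5 and 3.6 apply to it.*

*Proof.* Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex set $K$, and let $u\in K$. By Theorem 4.1, $z_r=R_ru$ converges. Its limit is a fixed point because $z_r-Tz_r=(u-z_r)/r\to0$. □

**Remark 4.3.** A reflexive space with a weakly sequentially continuous duality mapping, as assumed in [5, Section 3], satisfies both conditions.

For (U), let $\{x_n\}$ be bounded and $x_n-x_n'\to0$. Along any subsequence on which $\{x_n\}$ converges weakly, $Jx_n$ and $Jx_n'$ have the same weak* limit. So (U) holds with $\kappa\equiv1$.

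For (D), we may assume that $x_n\rightharpoonup x$. Then

$$\lim_m\langle x_n,J(x_n-x_m)\rangle=\|x_n-x\|^2+\langle x,J(x_n-x)\rangle.$$

The last term tends to $0$, while $\|x_n-x\|$ does not.

## 5. STEEPEST-DESCENT METHODS IN MUSIELAK–ORLICZ SPACES

Let $(\Omega,\Sigma,P)$ be a $\sigma$-finite measure space. Let $\Phi:\Omega\times\mathbb R^N\to[0,\infty)$ be measurable in $\omega$ and satisfy the following conditions.

**(Φ1)** For each $\omega$, the function $\Phi(\omega,\cdot)$ is even, convex, and differentiable, and it vanishes exactly at $0$.

**(Φ2)** (The $\Delta_2$ condition.) There are $k\ge2$ and $0\le h\in L^1(P)$ such that $\Phi(\omega,2\xi)\le k\Phi(\omega,\xi)+h(\omega)$.

Put $\rho(x)=\int\Phi(\omega,x(\omega))\,dP$. The Musielak–Orlicz space $L^\Phi=\{x:\rho(x)<\infty\}$ is a Banach space under the Luxemburg norm

$$\|x\|=\inf\{\lambda>0:\rho(x/\lambda)\le1\};$$

see [19]. We now state the main result.

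**Theorem 5.1.** *Assume* (Φ1) *and* (Φ2), *and let $X$ be a closed subspace of $L^\Phi$ with the Luxemburg norm. Then $X$ satisfies* (U) *and* (D). *Consequently:*

(a) *$X$ has the FPP.*

(b) *For every admissible triple with $C\ne\emptyset$, the problem $\mathrm{VI}^*(F,C)$ has a unique solution, and the path* (1.1) *converges strongly to it.*

(c) *The sequences* (3.1) *and* (3.2) *converge strongly to this solution under the conditions of Theorems 3.5 and 3.6, respectively.*

*Proof.* By Corollary 4.2, it suffices to prove (U) and (D) for $X=L^\Phi$. Choose $w>0$ with $\int w\,dP=1$. Replacing $P,\Phi,h$ by $wP,\Phi/w,h/w$, we may assume that $P$ is a probability measure. We often omit the variable $\omega$.

*Step 1. Basic estimates.* Convexity and (Φ2) give

$$|\nabla\Phi(\xi)\cdot\eta|\le\Phi(\xi+\eta)+\Phi(\xi-\eta)\le k\big(\Phi(\xi)+\Phi(\eta)\big)+2h. \tag{5.1}$$

Iterating (Φ2), we get, for $E\in\Sigma$ and $j\in\mathbb N$,

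$$\rho(2^jx1_E)\le k^j\int_E\big(\Phi(x)+jh\big)\,dP. \tag{5.2}$$

So the convex function $\rho$ is bounded, and hence Lipschitzian, on bounded sets. In particular, $\|x\|=1$ if and only if $\rho(x)=1$. It also follows from (5.2) that

$$\|x1_E\|\to0\quad\text{as}\quad P(E)+\int_E\Phi(x)\,dP\to0,\quad\text{uniformly in }x. \tag{5.3}$$

Let $\ell(\omega)=\min\{1,\min_{|\xi|=1}\Phi(\omega,\xi)\}>0$. Then $\Phi(\omega,\xi)\ge\ell(\omega)(|\xi|-1)$, whence $\int\ell|x|\,dP\le2\|x\|$. Thus bounded sets are bounded in probability, and norm convergence implies convergence in probability.

*Step 2. Condition* (U). By dominated convergence, $\rho$ is Gâteaux differentiable, with

$$\langle v,\rho'(x)\rangle=\int\nabla\Phi(x)\cdot v\,dP.$$

Let $M$ bound $\|\rho'(x)\|$ on the unit sphere. The unit ball is $\{\rho\le1\}$, so its supporting functionals at a unit vector $x$ are the positive multiples of $\rho'(x)$. Hence $X$ is smooth, and for $\|x\|=1$,

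$$\kappa(x)Jx=\rho'(x),\qquad \kappa(x):=\langle x,\rho'(x)\rangle\in[1,M].$$

The lower bound holds because $\langle x,\rho'(x)\rangle\ge\rho(x)-\rho(0)$. Extend $\kappa$ by $\kappa(x)=\kappa(x/\|x\|)$ and $\kappa(0)=1$.

By homogeneity, it suffices to check uniform continuity on the unit sphere. Let $x_n,x_n'$ be unit vectors with $\|x_n-x_n'\|\to0$, and let $v\in X$. Each $\nabla\Phi(\omega,\cdot)$ is uniformly continuous on bounded sets. Therefore, by Step 1,

$$\big(\nabla\Phi(x_n)-\nabla\Phi(x_n')\big)\cdot v\to0\quad\text{in probability}.$$

Multiplying $v$ by a measurable sign does not change its norm. So the integral over $E$ of the absolute value of this function is at most $2M\|v1_E\|$. By (5.3), the functions are uniformly integrable, and Vitali's theorem gives $\langle v,\rho'(x_n)-\rho'(x_n')\rangle\to0$.

*Step 3. Splitting a sequence.* Let $\{x_n\}$ be as in (D). We may pass to subsequences. Apply Lemma 2.4 to $\{\Phi(x_n)\}$ and write

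$$x_n=y_n+a_n,\qquad a_n=x_n1_{A_n},$$

where the $A_n$ are disjoint and $\{\Phi(y_n)\}$ is uniformly integrable. By (5.3),

$$\sup_n\|y_n1_E\|\to0\quad\text{as }P(E)\to0. \tag{5.4}$$

We may also assume that $\{y_n\}$ has the property in Lemma 2.5. Define a probability measure on $\Omega\times\mathbb R^N\times\mathbb R^N$ by

$$d\Pi=\nu_\omega(d\xi)\,\nu_\omega(d\eta)\,dP(\omega).$$

It is invariant under the exchange of $\xi$ and $\eta$, and $\Phi(\xi)$ and $\Phi(\eta)$ are $\Pi$-integrable.

Write $\operatorname{Lim}=\lim_{n,\mathcal U}\lim_{m,\mathcal U}$. By multiplying the original sequence by a positive constant, we may arrange that $\operatorname{Lim}\|x_n-x_m\|=1$; by (Φ2), this preserves the properties above. Then $\operatorname{Lim}\rho(x_n-x_m)=1$.

For $s\in[0,1]$, we claim that

$$\operatorname{Lim}\rho\big((1-s)y_n-y_m\big)=\Theta(s):=\int\Phi\big((1-s)\xi-\eta\big)\,d\Pi. \tag{5.5}$$

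Indeed, for fixed $n$ the integrands on the left are uniformly integrable in $m$, by (5.1). By Lemma 2.5, the inner limit is $\int\Psi(\omega,y_n(\omega))\,dP$, where

$$\Psi(\omega,\xi)=\int\Phi\big(\omega,(1-s)\xi-\eta\big)\,\nu_\omega(d\eta).$$

By (5.1), $\Psi(\omega,\xi)$ is at most $k\Phi(\omega,\xi)$ plus an integrable function of $\omega$. For almost every $\omega$ it is therefore finite and convex, hence continuous, in $\xi$. A second application of Lemma 2.5 gives (5.5).

Let $B=\Omega\setminus(A_n\cup A_m)$. Since $P(A_n)\to0$, (5.4) shows that multiplying $(1-s)y_n-y_m$ by $1_B$ changes it by a vector whose norm tends to $0$. The three functions $((1-s)y_n-y_m)1_B$, $a_n$, and $a_m$ have disjoint supports, and $\rho$ is additive on such functions. Put $c=\lim_{\mathcal U}\rho(a_n)$. Using $\rho((1-s)a_n)\le(1-s)\rho(a_n)$, we obtain

$$\operatorname{Lim}\rho\big((1-s)x_n-x_m\big)\le H(s):=\Theta(s)+(2-s)c, \tag{5.6}$$

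with equality at $s=0$. In particular, $H(0)=\Theta(0)+2c=1$.

*Step 4. Condition* (D). By (5.1) and convexity, we may differentiate $\Theta$ under the integral sign. Since $\nabla\Phi$ is odd and $\Pi$ is symmetric,

$$\begin{aligned}\Theta'(0^+)&=-\int\nabla\Phi(\xi-\eta)\cdot\xi\,d\Pi\\&=-\frac12\int\nabla\Phi(\xi-\eta)\cdot(\xi-\eta)\,d\Pi\le-\frac12\Theta(0).\end{aligned}$$

The last inequality uses $\nabla\Phi(\zeta)\cdot\zeta\ge\Phi(\zeta)$. Therefore

$$H'(0^+)\le-\tfrac12\Theta(0)-c=-\tfrac12,$$

and $H(s)<1$ for some $s\in(0,1)$. Because $\rho$ is Lipschitzian on bounded sets, (5.6) implies that $\operatorname{Lim}\|(1-s)x_n-x_m\|<1$. Finally, (2.1) gives

$$2s\operatorname{Lim}\langle x_n,J(x_n-x_m)\rangle\ge1-\operatorname{Lim}\|(1-s)x_n-x_m\|^2>0.$$

This proves (D). □

**Corollary 5.2.** *Let $P$ be $\sigma$-finite and $\varepsilon>0$. There is a lattice norm on $L^1(P)$ with*

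$$(1+\varepsilon)^{-1}\|x\|_1\le\|x\|\le\|x\|_1$$

*for which* (a)–(c) *of Theorem 5.1 hold. On $L^1[0,1]$ it can be chosen rearrangement invariant.*

*Proof.* Choose $w>0$ with $\int w\,dP=1$, taking $w=1$ on $[0,1]$. Put

$$\Phi(\omega,\xi)=\sqrt{\xi^2+\varepsilon^2w(\omega)^2}-\varepsilon w(\omega).$$

Condition (Φ1) is clear. The inequalities $|\xi|-\varepsilon w\le\Phi\le|\xi|$ give (Φ2) with $k=2$ and $h=2\varepsilon w$. They also give $1\le\|x\|_1\le1+\varepsilon$ whenever $\rho(x)=1$. □

Several classical spaces need no renorming.

**Corollary 5.3.** *Conclusions* (a)–(c) *of Theorem 5.1 hold for the Luxemburg norm on the following spaces:*

(i) *$L\log L[0,1]$, generated by $\Phi(\xi)=|\xi|\log(1+|\xi|)$;*

(ii) *the variable Lebesgue space $L^{p(\cdot)}$ over a $\sigma$-finite measure, provided that $1<p(\omega)\le p_+<\infty$ almost everywhere.*

*Proof.* Both generating functions satisfy (Φ1). They satisfy (Φ2) with $h=0$ and with $k=4$ and $k=2^{p_+}$, respectively. □

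The space in (i) is not reflexive, and neither is the space in (ii) when $\operatorname{ess\,inf}p=1$. For classical Orlicz spaces we obtain an exact criterion.

**Corollary 5.4.** *Let $\Phi$ be an $N$-function and let $X=L^\Phi[0,1]$ be its Orlicz space with the Luxemburg norm. The path* (1.1) *converges strongly for every admissible triple with $C\ne\emptyset$ if and only if $X$ is smooth.*

*Proof.* Necessity is Remark 3.9. If $X$ is smooth, then $\Phi$ is differentiable and satisfies $\Delta_2$ for large arguments [6, Chapter 2]. So (Φ1) and (Φ2) hold with a constant $h$. □

**Remark 5.5.** The results in [13, 14, 17] are closest to Corollary 5.2, and those in [8] are closest to Corollary 5.3(ii). As recalled in Section 1, they give existence of fixed points in the nonreflexive case for sequence spaces, special subspaces, or affine mappings.

The assumption of $\sigma$-finiteness in Corollary 5.2 cannot be dropped, since no renorming of $\ell^1(\Gamma)$ has the FPP when $\Gamma$ is uncountable [10]. Differentiability of $\Phi$ at the origin cannot be dropped from Theorem 5.1, as the usual $L^1$ norm shows. In all these results, nonexpansiveness refers to the Luxemburg norm.

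## 6. STEEPEST-DESCENT METHODS IN REARRANGEMENT INVARIANT SPACES

The same symmetry is available for some norms that are not defined by an integral. Let $P$ be Lebesgue measure on $[0,1]$, and let $x^*$ denote the decreasing rearrangement of $|x|$.

A Banach space $X$ with continuous inclusions $L^\infty\subset X\subset L^1$ is *rearrangement invariant* if $x\in X$ and $y^*\le x^*$ imply that $y\in X$ and $\|y\|\le\|x\|$. It is *uniformly monotone* if for each $\varepsilon>0$ there is $\delta>0$ such that

$$0\le y\le x,\quad\|x\|=1,\quad\|y\|\ge\varepsilon\quad\Longrightarrow\quad\|x-y\|\le1-\delta.$$

Both $L^1$ and all uniformly convex lattices have this property.

**Theorem 6.1.** *Let $X$ be a uniformly monotone rearrangement invariant space on $[0,1]$ with a uniformly Gâteaux differentiable norm. Then $X$ satisfies* (U) *and* (D), *and* (a)–(c) *of Theorem 5.1 hold in every closed subspace of $X$.*

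*Proof.* Only (D) has to be proved. Call a bounded set $V\subset X$ *equi-integrable* if $\sup_{v\in V}\|v1_E\|\to0$ as $P(E)\to0$.

*Step 1. Splitting a sequence.* For $x\in X$, put $\sigma_x(E)=\langle x1_E,Jx\rangle$. This set function is finitely additive, and

$$\sigma_x(E)\ge\|x\|\big(\|x\|-\|x1_{E^c}\|\big)\ge0.$$

By uniform monotonicity, for $x$ in a bounded set,

$$\sigma_x(E)\to0\quad\Longrightarrow\quad\|x1_E\|\to0,\quad\text{uniformly in }x. \tag{6.1}$$

Suppose that $E_j$ decreases to a null set. The numbers $\sigma_x(E_j)$ converge, so $\{x1_{E_j}\}$ is Cauchy by (6.1). Its limit is $0$, since this is its limit in $L^1$. Hence $\sigma_x$ is countably additive. It vanishes on null sets, so it has a density with integral $\|x\|^2$. Taking $x=1$, we also see that $\|1_E\|\to0$ as $P(E)\to0$.

Let $\{x_n\}$ be as in (D), and apply Lemma 2.4 to the densities of the $\sigma_{x_n}$. Along a subsequence, $x_n=y_n+a_n$, where $a_n=x_n1_{A_n}$, the $A_n$ are disjoint, and $\{y_n\}$ is equi-integrable by (6.1).

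Pass to a subsequence as in Lemma 2.5, and define $\Pi$, $\operatorname{Lim}$, and $B$ as in Section 5. Two applications of that lemma to bounded continuous functions show that the joint law of $(y_n,y_m)$ converges, in the iterated limit, to the law of $(\xi,\eta)$ under $\Pi$.

*Step 2. Uniform differentiability.* We claim that, as $s\to0$,

$$\|z+sv\|^2=\|z\|^2+2s\langle v,Jz\rangle+o(s), \tag{6.2}$$

uniformly for $z$ in a ball centered at $0$ and $v$ in an equi-integrable set $V$.

For a single $v$, this follows from uniform Gâteaux differentiability. Measure-preserving automorphisms of $[0,1]$ induce isometries of $X$, and they act transitively on the simple functions with a given distribution. So (6.2) is uniform over all simple functions having one of finitely many prescribed distributions.

Given $\varepsilon>0$, every $v\in V$ lies within $\varepsilon$ of such a function, with a finite list of distributions that depends only on $V$ and $\varepsilon$. To see this, truncate $v$, round its values to a finite grid, and then round the measures of its level sets to a finite grid. The first error is small by equi-integrability, and the last because $\|1_E\|\to0$. Replacing $v$ by its approximation changes each side of (6.2) by $O(\varepsilon|s|)$, which proves the claim.

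*Step 3. Symmetry.* Fix $s>0$ and put

$$b=\big((1+s)y_n-y_m\big)1_B,\qquad b'=\big(y_n-(1+s)y_m\big)1_B.$$

By the symmetry of $\Pi$, the functions $|b|$ and $|b'|$ have the same limiting law. Hence $b^*-(b')^*\to0$ in measure in the iterated limit. These rearrangements form an equi-integrable set, so $\operatorname{Lim}\|b^*-(b')^*\|=0$.

Let $\tilde a$ be a function supported on $[P(B),1]$ with the same distribution as $|a_n-a_m|$. Then

$$\|b+a_n-a_m\|=\|b^*+\tilde a\|,\qquad\|b'+a_n-a_m\|=\|(b')^*+\tilde a\|.$$

By equi-integrability, removing the factor $1_B$ from $b$ and $b'$ does not affect the limits. Therefore

$$\operatorname{Lim}\|x_n-x_m+sy_n\|=\operatorname{Lim}\|x_n-x_m-sy_m\|.$$

Write $z=x_n-x_m$. Letting $s\to0$ and using (6.2), we conclude that

$$\operatorname{Lim}\langle y_n,Jz\rangle=-\operatorname{Lim}\langle y_m,Jz\rangle.$$

*Step 4. Condition* (D). The vectors $y_n-y_m-z1_B$ and $a_n-z1_{A_n}$ tend to $0$ in norm. So Step 3 gives

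$$\begin{aligned}\operatorname{Lim}\langle x_n,Jz\rangle&=\tfrac12\operatorname{Lim}\langle y_n-y_m,Jz\rangle+\operatorname{Lim}\langle a_n,Jz\rangle\\&=\tfrac12\operatorname{Lim}\sigma_z(B)+\operatorname{Lim}\sigma_z(A_n).\end{aligned}$$

Both terms are nonnegative. If both vanished, (6.1) would give $\operatorname{Lim}\|y_n-y_m\|=0$ and $\lim_{\mathcal U}\|a_n\|=0$. Then $\operatorname{Lim}\|x_n-x_m\|=0$, contrary to the choice of $\{x_n\}$. This proves (D). □

**Remark 6.2.** Proposition 4.3 and Theorem 4.8 of [5] assume a uniformly Gâteaux differentiable norm together with reflexivity and strict convexity. By Theorem 6.1 and Remark 3.8, for nonexpansive mappings in rearrangement invariant spaces on $[0,1]$, uniform monotonicity can replace these last two assumptions.
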